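# Expert Queries Cannot Be Batched: The Round Complexity of RL with a Linear-Value Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a reinforcement learning (RL) agent must return to an expert when only the expert's value function is known to be linear in $d$ features. The agent observes rewards, has resets, and consults the expert in $K$ rounds, each containing as many queries as it can afford. With horizon $H$ and $A$ actions, our algorithm (Pythia) competes with the expert using $A^{\lceil \min(3d+3,H)/K\rceil}$ samples and operations, up to polynomial factors. Conversely, every learner needs $2^{\Omega(\min(d,H)/(K+1))}$ samples, even if it has offline demonstrations and every query is answered with a whole trajectory.

Thus $\tilde\Theta(\min(d,H))$ rounds are necessary and sufficient for polynomial cost, and demonstrations followed by RL cannot replace interaction. The lower bound persists, with its exponent capped at $\sqrt H$, when the expert is optimal and both optimal value functions are linear. With two actions, where polynomially many samples suffice without any expert, the capped bound holds for running time under non-uniform Gap-ETH.

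## 1 Introduction

There are two common ways to use an expert. One collects demonstrations once and then improves the policy by RL. The other, exemplified by DAgger [RGB11], alternates between running the learner and asking the expert about the states that it reaches. The alternation is expensive in itself: a large batch can be labelled in parallel, but each new round must wait for the previous one.

When the learner can represent the expert's *policy*, behaviour cloning already attains essentially the best worst-case rates [FBM24]. Recent work shows that interaction can beat offline imitation when it cannot [VMH+26, ZGK+26]. A basic case of the latter kind is that only the expert's *value function* is linear. For this case, Amortila, Jiang, Madeka and Foster [AJMF22] gave the Delphi algorithm, which combines polynomial exploration with $\tilde O(d)$ expert queries. Each of its queries depends on the answer to the previous one. A learner that sees rewards and has a simulator might hope to avoid this dependence by exploring more, or by asking many questions at once. This leads to our question:

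> *Can demonstrations, exploration and large batches of queries replace interaction with an expert? If not, how many rounds are needed?*

To our knowledge neither part has been answered. We answer both, and determine the price of using too few rounds.

Our algorithm starts from the central idea of Delphi. An expert action supplies a vector orthogonal to the unknown parameter, and a query made only when all actions fail a test supplies a new such vector. We use this to obtain a procedure with fewer than $3d+3$ queries, and then run it speculatively. The cost with $K$ rounds is $A^{\lceil\min(3d+3,H)/K\rceil}$ times a polynomial.

Our main result is that this exhaustive speculation is essentially the best use of a batch. Every $K$-round learner has cost $2^{\Omega(\min(d,H)/(K+1))}$ on a family that $K+1$ rounds solve with one demonstration each. Hence **each additional round can give an exponential improvement**. For $K=0$, one demonstration from a state of the learner's choosing is worth more than exponentially many offline demonstrations and simulator calls. We extend the lower bound to optimal experts and, computationally, to two actions.

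Section 2 sets up the problem. Section 3 gives the algorithm and Section 4 the lower bounds. Sections 5 and 6 discuss earlier work and limitations. Full proofs are in the appendices.

## 2 Background & Problem Setting

**Notation.** We write $\oplus$ for concatenation of vectors. The coordinatewise positive and negative parts of $u$ are $u^+$ and $u^-$, so that $u=u^+-u^-$.

**MDPs and value functions.** We consider layered MDPs with horizon $H$, $A\ge2$ actions, starting distribution $\mu_0$, and rewards in $[0,1]$ with means $r(s,a)$. The optimal value functions are $v^\star$ and $q^\star$. The expert is a deterministic policy $\pi^\circ$, possibly suboptimal, with value function $v^\circ$.

**Assumption 2.1 (Linear expert value).** We have $v^\circ(s)=\langle\varphi(s),\theta^\circ\rangle$ at every state, where $\varphi(s)\in\mathbb R^d$, $\|\varphi(s)\|_2\le1$ and $\|\theta^\circ\|_2\le B$. The learner knows $B$, and is shown $\varphi(s)$ when it sees $s$. Terminal states have feature $0$.

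**Learning in rounds.** In a *round*, the learner submits a list of states that it has seen, and then receives all the answers together. Our algorithm uses the first access model below. Our lower bounds hold in the second, which is stronger.

- *Restricted access.* The learner can start episodes and undo its most recent transition. A round returns $\pi^\circ(s)$ for each submitted $s$.
- *Generous access.* The learner can start episodes and sample transitions from any state that it has seen. It can draw expert trajectories from $\mu_0$ (*offline demonstrations*) without spending a round. A round returns an expert trajectory from each submitted state. Trajectories include rewards, and their states count as seen.

**Objective.** After training, the learner plays one test episode from a fresh starting state. It may use the simulator between its moves, as Delphi's policy does, but it has no access to the expert. Its *cost* is the worst-case number of starting states, transitions and labels that it receives in training and testing. A policy is *$\varepsilon$-optimal* if its expected return is at least $v^\circ(\mu_0)-\varepsilon$.

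## 3 The Pythia algorithm

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $K\ge1$, $\varepsilon,\delta\in(0,1)$ and $L=\lceil\min(3d+3,H)/K\rceil$. With restricted access and at most $K$ rounds, Pythia returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Its cost and its number of arithmetic operations are at most*
$$A^L\cdot\mathrm{poly}(d,H,A,B,1/\varepsilon,\log(1/\delta)).$$

**Intuition for Pythia.** Following [WAJ+21, AJMF22], define the temporal difference (TD) vector
$$\Delta_{s,a}=r(s,a)\oplus\big(\mathbb E[\varphi(s')\mid s,a]-\varphi(s)\big),$$
and let $\vartheta=1\oplus\theta^\circ$. Then $\langle\Delta_{s,a},\vartheta\rangle$ is the advantage of $a$ over the expert's action. It vanishes whenever $\Delta_{s,a}$ lies in the span of expert TD vectors. So the learner can play any action in that span without estimating $\theta^\circ$.

We store the span in a positive definite matrix $\Sigma$. At each state, the policy $\pi_\Sigma$ uses resets to form an empirical mean $\hat\Delta_{s,a}$ of $n_{\rm eval}$ samples for every action. An action is *certified* if
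$$\hat\Delta_{s,a}^\top\Sigma^{-1}\hat\Delta_{s,a}\le\rho^2 .$$
The policy plays the first certified action. If there is none, it is *stuck* and plays a fixed action. To *update* $\Sigma$ with action $a$ at a stuck state is to add $\hat\Delta_{s,a}\hat\Delta_{s,a}^\top$, using the estimate already made there.

There will be fewer than $D=3d+3$ updates. To save rounds, we guess either the expert's next $L$ answers or the policy's next $L$ actions. The hyperparameters are set in Appendix A.

> **Subroutine** $\mathtt{check}(\Sigma)$. Run $n$ episodes of $\pi_\Sigma$. Return the first stuck state with its estimates, or "done" if there is none.
>
> **Algorithm 1: Pythia**
>
> *If $D\le H$ (guess the answers):* set $\Sigma=\rho^{-4}I$ and repeat the following.
> 1. Grow a tree of depth $L$ with root $\Sigma$. At each node of depth less than $L$, call $\mathtt{check}$. If it returns a stuck state, create one child for each of the $A$ possible updates.
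> 2. Submit all returned states in one round.
> 3. Follow the expert's answers down the tree, and let $\Sigma$ be the last node reached. If its check said "done", return $\pi_\Sigma$.
>
> *If $D>H$ (guess the actions):* divide the layers into at most $K$ consecutive blocks of length at most $L$. For each block, in order:
> 1. Run $n'$ episodes that use the policy already built before the block, and uniform actions inside it. Record estimates for every action at each state of the block.
> 2. Submit these states in one round.
> 3. Set $\Sigma=\rho^{-4}I$. While a recorded state is stuck according to its recorded estimates, update $\Sigma$ with the expert's action there.
> 4. Use $\pi_\Sigma$ on this block from now on.

### 3.1 Proof sketch

The proof has three parts. The lemmas are proved in Appendix A.

**Part 1: Iteration bound.** Since $\rho$ is polynomially large, each update increases $\det\Sigma$ by a polynomial factor. This avoids a logarithmic factor that would otherwise enter our exponent.

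**Lemma 3.2 (Few updates).** *Every sequence of updates starting from $\rho^{-4}I$ has length less than $D$.*

**Part 2: Certified actions are safe.** Call an estimate *accurate* if $|\langle\hat\Delta_{s,a}-\Delta_{s,a},\vartheta\rangle|\le\rho^{-2}$. Let $\tau=\varepsilon/(4H^2)$.

**Lemma 3.3 (Soundness).** *With probability at least $1-\delta/2$, all training estimates are accurate. On this event, the returned policy is $\varepsilon$-optimal if its probability of getting stuck in an episode is at most $\tau$.*

**Part 3: Speculation, and putting the parts together.**

**Lemma 3.4 (Rarely stuck).** *Pythia uses at most $K$ rounds. With probability at least $1-\delta/2$, it returns a policy whose probability of getting stuck in an episode is at most $\tau$.*

*Proof (of Theorem 3.1).* Correctness follows from Lemmas 3.3 and 3.4. The number of estimates is at most the quantity $M$ of Appendix A, which is $A^L$ times a polynomial. Each estimate takes polynomially many samples, and by Lemma 3.2 it is tested against at most $D$ matrices. ∎

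### 3.2 Extensions

The analysis of the first branch does not use $D\le H$, and gives two further guarantees.

**One query per round.** With $L=1$, the algorithm has polynomial cost and uses at most $3d+2$ labels.

**No expert.** Grow a single tree of depth $D$. The expert's path ends at one of its "done" nodes. Estimate the value of every such node's policy to within $\varepsilon$ by rollouts, and return the best. With high probability this policy is $3\varepsilon$-optimal, and the cost is $A^{3d+3}$ times a polynomial.

## 4 How many rounds are necessary?

Pythia discards almost all of the labels in a batch. One might expect a better learner to choose informative states and finish in a few rounds. Our first lower bound rules this out.

**Theorem 4.1.** *Let $K\ge0$, and suppose $N=\lfloor\min(d,H)/(257(K+1))\rfloor\ge256$. There is a family of MDPs satisfying Assumption 2.1, with $N$ actions, deterministic transitions, $B=\sqrt{2(K+1)}$ and $v^\circ(\mu_0)=1$, such that under generous access:*

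1. *Every $K$-round learner with expected return at least $1/2$ on each member has cost at least $2^{N-4}$.*
2. *Some $(K+1)$-round learner obtains return $1$ with one query per round and cost $O((K+1)H)$.*

A learner meeting our objective with $\varepsilon=\delta=1/4$ has expected return above $1/2$. So for $K\ge1$, Theorems 3.1 and 4.1 agree up to polynomial factors and a factor $O(\log A)$ in the exponent. In particular, polynomial cost requires
$$K+1=\Omega\big(\min(d,H)/\log(dH)\big),$$
while $K=\min(3d+3,H)$ suffices.

The expert in Theorem 4.1 is suboptimal at some states. The obstruction remains when it is optimal everywhere.

**Theorem 4.2.** *There is a constant $c_0>0$ with the following property. Whenever*
$$N=\Big\lfloor c_0\min\Big\{\frac d{K+1},\ \frac H{K+1},\ \sqrt H\Big\}\Big\rfloor \tag{1}$$
*is sufficiently large, the conclusions of Theorem 4.1 hold with this $N$, with $B=5\sqrt{K+1}$, and with an optimal expert. They hold even if each state is shown together with action features in which $q^\star$ is linear.*

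Some cap of order $\sqrt H$ is to be expected here. For deterministic transitions and constantly many actions, [KLL+23] give an expert-free algorithm with running time $\exp(\tilde O(\sqrt H))$.

With two actions there can be no such statistical lower bound, since TensorPlan [WAJ+21] has polynomial cost without an expert. Rounds then govern running time instead. Fix constants $\alpha>0$ and $b$. In *Gap-3SAT*, the input is a 3-CNF with $N$ clauses, each variable occurring in at most $b$ of them. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\alpha N$ clauses.

**Theorem 4.3.** *Let $N$ be as in (1), with $c_0$ depending on $\alpha$ and $b$, and suppose $N$ is sufficiently large. Consider the two-action MDPs with deterministic transitions, an optimal expert, $v^\star(\mu_0)=1$, and linear $v^\star$ and $q^\star$ with $B=5\sqrt{K+1}$. Suppose a $K$-round learner with generous access runs in time $T$ and has expected return at least $1/2$ on all of them. Then Gap-3SAT with $N$ clauses has Boolean circuits of size $\mathrm{poly}(T,d,H)$.*

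Here the learner is a randomized Turing machine, and it need only handle rational features of polynomial bit length. By *non-uniform Gap-ETH* we mean the circuit version of the hypothesis of [Din16, MR17]: for some $\alpha,b$, these circuits need size $2^{\Omega(N)}$ for all large $N$. Under this hypothesis, for $K\ge1$ and $\min(d,H)/K\le\sqrt H$, the optimal running time with two actions and constant accuracy is
$$2^{\Theta(\min(d,H)/K)}$$
up to polynomial factors.

**Intuition for the lower bounds.** We place $K+1$ independent *locks* in a row. Each has a secret, takes $O(N)$ dimensions and $O(N)$ steps to pass, and resists about $2^N$ attempts. A round can reveal the secret of the furthest lock that the learner has reached, but the learner has seen no state of the next one.

An expert trajectory through all the locks would reveal every secret. We therefore put a *corridor* before each lock, in which typing a password ends the episode at no loss of value. The expert takes this exit, so a demonstration crosses at most one lock. The password depends on a random context, and copying it is useless in a fresh episode. Since both ways out of the corridor have the same value, the features need not encode the password.

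The main difficulty is to build a lock with an optimal expert in only $O(N)$ dimensions. Rewards after failed attempts must be exponentially small, or regression would recover the secret. Earlier constructions shrink the value by multiplying functions of the secret, which takes at least quadratic dimension and would give exponent $\sqrt{d/(K+1)}$. We instead encode the secret with an expander code and subtract linear penalties. The linear relations among local views of a codeword force the remaining dependence on the secret to contract.

## 5 Related works

The closest work is [AJMF22], from which we take the setting, the TD orthogonality argument, and the rule of querying only when every action fails. Its bounds count queries. Its lower-bound instance is solved by a single demonstration, so it places no constraint on rounds in our model.

In imitation learning, [VMH+26] study the benefit of interaction under expert-value realizability, and [ZGK+26] prove lower bounds for offline imitation of a non-realizable expert. Our corridors follow the theme of [VMH+26] that a policy can be much harder to represent than its value. Our lower bounds cover learners with rewards and a simulator, and separate every number of rounds from the next. Hybrid RL [SZS+23] combines offline and online data efficiently, but assumes Bellman completeness. Deployment complexity [HCZ+22] limits rounds of interaction with the environment, which are unlimited here.

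Several of our techniques have precedents. Tests of the form $x^\top\Sigma^{-1}x\le\rho^2$ are standard in local planning [YHA+22], and large determinant increments reduce adaptivity in [WZG21]. The second branch of Pythia combines forward training [RB10] with sample compression [LW86]. Chaining secrets is the pointer-chasing method of communication complexity [NW93]. Locks with geometrically shrinking values come from [WAS21, WSG22], and their use with satisfiability from [KLLM22, KLL+23]. The few-action bounds of [WSG22, KLL+23] have exponent $d^{1/4}$, which is too small for our trade-off. Our codes are those of [Tan81, SS96], and Lemma B.4 is related to analyses of their linear-programming decoders [FS05].

## 6 Conclusion

With a linear expert value function, the number of rounds times the logarithm of the budget must be about $\min(d,H)$, and this much suffices. Offline demonstrations do not change the trade-off.

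Some questions remain. The unconditional bounds differ by a factor $\log A$ in the exponent, and the computational bound uses a non-uniform hypothesis. Our lower bounds reveal features only at states that have been seen. This is necessary for Theorem 4.2, since globally known $q^\star$ and $v^\star$ features permit polynomial sample complexity [DKL+21]. Finally, our expert chooses unpredictably among equally good actions. It would be useful to know which restrictions on that choice allow fewer rounds.

## Appendix A: Proof of Theorem 3.1

**Hyperparameters.** Recall that $D=3(d+1)$ and $\tau=\varepsilon/(4H^2)$. Set
$$\rho=\frac{4H\sqrt{1+B^2+D}}{\varepsilon},\qquad n=\Big\lceil\frac{\ln(2D/\delta)}\tau\Big\rceil,\qquad \tau'=\frac{\tau}{HA^L}.$$
Let $n'$ be the least integer above $D$ such that
$$H(n'H+1)^De^{-\tau'(n'-D)}\le\delta/2.$$
Then $n'=O\big((D/\tau')\ln(DH/(\tau'\delta))\big)$. Finally, set
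$$M=HA(DA^Ln+Hn'),\qquad n_{\rm eval}=\Big\lceil\tfrac12H^2\rho^4\ln\frac{4M}{\delta\tau}\Big\rceil.$$
The number of training estimates is at most $M$.

### A.1 Part 1: Iteration bound

*Proof (of Lemma 3.2).* No action is certified at a stuck state. By the matrix determinant lemma, an update therefore multiplies $\det\Sigma$ by more than $1+\rho^2$. Every estimate has squared norm at most $5$. After $D$ updates, the AM–GM inequality for the eigenvalues of $\rho^4\Sigma$ would give
$$(1+\rho^2)^{3(d+1)}<\det(\rho^4\Sigma)\le(1+15\rho^4)^{d+1}.$$
This is impossible, since $\rho^2\ge12$. ∎

### A.2 Part 2: Soundness

*Proof (of Lemma 3.3).* The inner product of one TD sample with $\vartheta$ is $R+v^\circ(s')-v^\circ(s)$, where $R$ is the sampled reward. It lies in an interval of length $H$. By Hoeffding's inequality, each estimate is inaccurate with probability at most $\delta\tau/(2M)$, conditionally on the past. A union bound gives the first claim. It also shows that a test episode contains an inaccurate estimate with probability at most $\tau$.

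Suppose the training estimates are accurate. Every matrix in the returned policy was built from fewer than $D$ expert actions, whose true TD vectors are orthogonal to $\vartheta$. Hence
$$\vartheta^\top\Sigma\vartheta\le\rho^{-4}(1+B^2+D).$$
For a certified action with an accurate estimate, Cauchy–Schwarz gives
$$|\langle\Delta_{s,a},\vartheta\rangle|\le\rho^{-2}+\rho\sqrt{\vartheta^\top\Sigma\vartheta}\le\frac{2\sqrt{1+B^2+D}}\rho=\frac\varepsilon{2H}.$$
Executed transitions are fresh samples, so telescoping shows that the expected return is
$$v^\circ(\mu_0)+\mathbb E\sum_{h=1}^H\langle\Delta_{s_h,a_h},\vartheta\rangle .$$
The sum is at least $-\varepsilon/2$ outside an event of probability $2\tau$, and it is always at least $-H^2$. Its expectation is therefore at least $-\varepsilon/2-2\tau H^2=-\varepsilon$. ∎

### A.3 Part 3: Speculation

*Proof (of Lemma 3.4).* **Guessing the answers.** Each node uses fresh episodes, and the child that the expert selects is determined by that node's data. So the nodes on the expert's path have the same law as a sequential process that alternates checks with expert updates.

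By Lemma 3.2, this process ends within $D\le KL$ checks, so $K$ rounds suffice. A policy whose probability of getting stuck exceeds $\tau$ passes a check with probability at most $e^{-\tau n}\le\delta/(2D)$. A union bound over the checks completes this case.

**Guessing the actions.** Fix a block and condition on the earlier ones. Its $n'$ episodes, with their estimates and labels, are i.i.d. Let $P(\Sigma)$ be the probability that such an episode contains a recorded state that is stuck for $\Sigma$.

The final matrix is specified by a list of fewer than $D$ (episode, step) pairs. There are at most $(n'H+1)^D$ such lists. For a fixed list, the resulting matrix is independent of the episodes not listed, of which there are at least $n'-D$. If $P(\Sigma)>\tau'$, none of them contains a stuck state with probability at most $e^{-\tau'(n'-D)}$. By the choice of $n'$, with probability at least $1-\delta/2$ every block ends with $P(\Sigma)\le\tau'$.

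Replacing uniform actions by those of $\pi_\Sigma$ multiplies the probability of any event within the block by at most $A^L$. The returned policy therefore gets stuck with probability at most $HA^L\tau'=\tau$. ∎

## Appendix B: Proofs for Section 4

### B.1 The MDP construction

Actions are numbered from $0$. At a step with fewer than $A$ options, the action is read modulo the number of options. We separate a lock into a public part and a secret part.

**Definition B.1 (Lock).** A *blank* is a finite rooted tree with one edge per action at each inner node. Inner nodes have features $f(s)$, and leaves have payoffs in $[0,1/4]$. Some edges are marked with a word, and traversing such an edge *submits* that word.

A *key* consists of a set $O$ of words, a parameter $\theta$, a policy $\pi$ and a function $V$. The lower endpoint of each edge marked by a word of $O$ becomes an *open leaf*, and its descendants are deleted. The other surviving leaves are *closed*. On surviving nodes, we require $V\in[0,1]$ and:

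- **(L1)** $V(\mathrm{root})=1$. At inner nodes, $\|f(s)\|_2\le1$ and $V(s)=\langle f(s),\theta\rangle$.
- **(L2)** At each inner node, $\pi$ selects a child with the same value.
- **(L3)** At each closed leaf, $V$ is at most $1/4$ and is within $2^{-N}$ of the payoff.

A *lock* is a blank together with a key. It is *monotone* if no child has a larger value than its parent.

**Chaining locks.** Take $K+1$ locks and a password table $w:\{0,1\}^N\to\{0,1\}^N$. An episode starts with a uniform context $\xi\in\{0,1\}^N$, in stage $1$, with scale $x=1$. Stage $k$ proceeds as follows.

1. In the corridor, the agent types $N$ bits. If they equal $w(\xi)$, the episode ends with mean reward $x$. Otherwise the agent enters the root of lock $k$.
2. On reaching a closed leaf $s$, the episode ends with mean reward $xV(s)$.
3. On reaching an open leaf $s$, put $x'=xV(s)$. If $k\le K$ and $x'>1/4$, stage $k+1$ begins with scale $x'$. Otherwise the episode ends with mean reward $x'$.

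These final rewards are Bernoulli, and all other rewards are zero. A state records the context, action history, stage and scale. Finished episodes are padded with terminal states, and unused feature coordinates are zero.

Features have one block per stage. In stage $k$, block $k$ equals $xf(\mathrm{root})$ in the corridor and $xf(s)$ in the lock, and the other blocks vanish. The parameter $\theta^\circ$ concatenates the keys' parameters.

In a corridor, the expert continues the password if the bits so far match it, and types zeros otherwise. In a lock, it follows $\pi$. By backward induction and (L2), its value is $x$ in a corridor and $xV(s)$ in a lock. So Assumption 2.1 holds. If the locks are monotone, no action has positive advantage and the expert is optimal.

### B.2 Each round opens one lock

Fix a learner of cost $T$, and add empty rounds if it uses fewer than $K$. The rounds divide its run into *epochs* $1,\dots,K+1$. Epoch $k+1$ begins with the answers of round $k$, and the last epoch includes the test.

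Define the *ideal run* by three changes.

- During epoch $k$, lock $k$ acts as its blank. It never opens, and a leaf gives mean reward $x$ times its payoff.
- At the end of epoch $k$, the run is *aborted* if a word of lock $k$'s set $O$ was submitted to that lock during the epoch. Let $p_k$ be the probability of aborting at this point.
- During the test, the password of the test context is disabled.

If the ideal run would exceed cost $T$, we end the current epoch, perform its abort check, and stop. An unfinished test has return zero.

**Lemma B.2.** *Let $w$ be uniformly random.*

1. *Up to the abort check of epoch $k$, the ideal run visits only stages $1,\dots,k$. It can be generated from $w$, the first $k$ blanks and the first $k-1$ keys.*
2. *The learner's real expected return is at most $1/4+3T2^{-N}+\sum_kp_k$.*

*Proof.* We prove the first claim by induction. Offline demonstrations end in the first corridor. In epoch $k$, simulator calls cannot pass lock $k$, and they use only its blank. If the run is not aborted, every state seen is a state of the real MDP. An expert trajectory from stage $j\le k$ ends in that stage or in the corridor of stage $j+1$. So the answers of round $k$ use only the first $k$ keys, and reach at most stage $k+1$.

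For the second claim, every possible ending of the ideal test episode has mean reward at most $1/4$. Couple the real and ideal runs using the same coins, contexts and passwords, and couple the rewards maximally. They agree until one of the following occurs.

- A word of $O$ is submitted to lock $k$ in epoch $k$. The ideal run is then aborted, so this has probability at most $\sum_kp_k$.
- A reward at a closed leaf differs. By (L3), this has probability at most $T2^{-N}$.
- The disabled password is typed. The test context appeared in training with probability at most $T2^{-N}$. If it did not, its password is independent of the ideal run, and is among the at most $T$ strings typed with probability at most $T2^{-N}$.

Returns lie in $[0,1]$, so adding these probabilities proves the claim. ∎

**Corollary B.3.** *Suppose the blanks are fixed, the keys are drawn independently, and each fixed word belongs to $O$ with probability at most $2^{-N}$. Then expected return at least $1/2$ on every resulting MDP requires $T\ge2^{N-4}$.*

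*Proof.* By Lemma B.2(1), the words submitted in epoch $k$ of the ideal run are independent of key $k$. At most $T$ words are submitted in total, so the average of $\sum_kp_k$ over the keys is at most $T2^{-N}$. Thus $1/2\le1/4+4T2^{-N}$. ∎

### B.3 Proof of Theorem 4.1

Draw $z$ uniformly from $\{0,\dots,255\}^N$. In the lock, the agent writes a word $y$ one symbol at a time, and the last symbol submits it. Let $O$ contain the words that agree with $z$ in more than $N/4$ positions. If the lock does not open, the agent takes one more action $j$, with payoff $\min(j,\lfloor N/4\rfloor)/N$.

At closed leaves, let $V$ equal the payoff. After $i$ symbols, put
$$V=\frac{N-i+|\{j\le i:y_j=z_j\}|}{N}.$$
Let $e(\cdot)\in\{0,1\}^{256N}$ indicate the (position, symbol) pairs in a prefix. Then (L1) holds with
$$f=\frac{N-i}N\oplus\frac{e(y_{\le i})}{\sqrt N},\qquad\theta=1\oplus\frac{e(z)}{\sqrt N}.$$
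The policy $\pi$ writes the symbols of $z$. At the extra step, it plays the number of agreements. This gives (L2) and (L3).

A fixed word belongs to $O$ with probability at most $2^N256^{-N/4}=2^{-N}$. The chain has dimension $(K+1)(256N+1)\le d$ and length at most $(K+1)(2N+1)\le H$. Corollary B.3 gives the first claim.

For the second claim, suppose the learner knows the first $k-1$ secrets. It can reach the root of lock $k$, since of any two strings in a corridor at most one is the password. A demonstration from that root spells out the $k$th secret. After $K+1$ rounds the learner can open every lock at scale $1$, and its test return is $1$. ∎

### B.4 A monotone lock, and proof of Theorem 4.2

**The code.** Fix a multiple $g\ge2^{16}$ of $32$, and put $\lambda=2/\sqrt g\le1/128$. We use two known facts.

- For all large $N$, there is a simple $g$-regular graph on $N$ vertices whose normalized adjacency matrix $P$ has all nontrivial eigenvalues in $[-\lambda,\lambda]$ ([Fri08]; see also [Alo21, Theorem 1.3]).
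- There is a linear code $C_0\subseteq\mathbb F_2^g$ with dimension at least $3g/4$ and distance at least $g/32$ (the Gilbert–Varshamov bound).

Let $E$ be the edge set, and let $E_v$ be the edges at $v$ in a fixed order. Let $C\subseteq\mathbb F_2^E$ consist of the words whose restriction to every $E_v$ lies in $C_0$. Its dimension is at least $gN/2-gN/4$. So there is a set $I$ of $gN/4$ edges on which the codewords take all possible values.

Each vertex has a *window* $W_v=E_v\cup I_v$, with $I_v\subseteq I$ chosen later. We require $|I_v|\le3g$, and that each edge lies in $O(1)$ windows. Each vertex also has a set $\Gamma_v\subseteq\{0,1\}^{W_v}$ of *allowed patterns*, all of which restrict to words of $C_0$ on $E_v$. Thus $|\Gamma_v|\le q:=2^{4g}$.

Write $y|_v$ for the restriction of $y$ to $W_v$. The secret is a codeword $z$ with $z|_v\in\Gamma_v$ for all $v$. We require
$$O\supseteq\{y:\ y|_v=z|_v\text{ for more than }N/128\text{ vertices }v\}. \tag{2}$$

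**Linear structure.** Let $\Omega=\{(v,\sigma):\sigma\in\Gamma_v\}$. Equip $\mathbb R^\Omega$ with the standard inner product divided by $N$. Let $\mathcal L$ be the affine space of vectors $\mu$ such that:

- $\sum_\sigma\mu(v,\sigma)=1$ for every $v$;
- for every edge $e$, the sum $\sum_{\sigma:\sigma_e=1}\mu(v,\sigma)$ is the same for all $v$ with $e\in W_v$.

Let $U=\mathcal L-\mathcal L$, let $\Pi$ be the orthogonal projection onto $U$, and let $o$ be the minimum-norm point of $\mathcal L$. None of these depends on $z$.

The indicator $\chi$ of the pairs $(v,z|_v)$ lies in $\mathcal L$ and has norm $1$. Hence $\chi=o+\Pi\chi$, with $o\perp U$ and $\|o\|\le1$.

The next lemma says that the positive part of a vector in $U$ cannot be confined to a few local views of one word.

**Lemma B.4 (Positive mass spreads).** *There is a rational constant $\gamma\in(0,1]$, independent of $N$, with the following property. Let $y\in\{0,1\}^E$, and let $X=\{(v,y|_v):v\in S\}\subseteq\Omega$ with $|S|\le N/128$. Then every $u\in U$ satisfies*
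$$\|u^+\mathbf 1_{\Omega\setminus X}\|\ge\gamma\|u\|.$$

*Proof.* The claim is homogeneous, so we use ordinary Euclidean norms. At each vertex $v$, define:

- $t_v$ and $n_v$, the sums of $u^+(v,\sigma)$ and of $u^-(v,\sigma)$ over pairs outside $X$;
- $a_v$, the sum of $u^-(v,\sigma)$ over patterns that differ from $y$ on $E_v$;
- for $e\in W_v$, $n_{v,e}$, the sum of $u^-(v,\sigma)$ over patterns with $\sigma_e\ne y_e$.

If $v\notin S$, then $a_v\le n_v=t_v$, because the entries of $u$ at $v$ sum to zero.

By the definition of $U$, the quantity $-\sum_{\sigma:\sigma_e\ne y_e}u(v,\sigma)$ is the same in every window containing $e$. Computed at $v$, it is at least $n_{v,e}-t_v$. Computed at an endpoint $v'$ of $e$, it is at most $a_{v'}$. Therefore
$$n_{v,e}\le t_v+a_{v'}. \tag{3}$$

Let $v\in S$. Since $y$ restricts to a word of $C_0$ on $E_v$, each pattern counted by $a_v$ differs from $y$ on at least $g/32$ edges of $E_v$. Sum (3) over $e\in E_v$, taking $v'$ to be the other endpoint. This gives
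$$a_v/32\le t_v+(Pa)_v.$$
The submatrix of $P$ indexed by $S$ has norm at most $|S|/N+\lambda\le1/64$. Splitting $a$ into its parts on and off $S$, we obtain
$$\|a_S\|/32\le2\|t\|+\|a_S\|/64.$$
Hence $\|a_S\|\le128\|t\|$ and $\|a\|\le129\|t\|$.

For $v\in S$, every pair outside $X$ has a pattern that differs from $y$ somewhere in $W_v$. Fix an endpoint $v(e)$ of each edge. By (3),
$$n_v\le\sum_{e\in W_v}(t_v+a_{v(e)}).$$
This also holds for $v\notin S$, where $n_v=t_v$. Each sum has $O(1)$ terms, and each coordinate of $a$ occurs $O(1)$ times in total. So $\|n\|=O(\|t\|)$.

Finally, an entry of $u$ in $X$ is minus the sum of the other entries at its vertex. Thus $\sum_\sigma|u(v,\sigma)|\le2(t_v+n_v)$, and $\|u\|=O(\|t\|)$. Cauchy–Schwarz gives $\|t\|\le\sqrt q\,\|u^+\mathbf 1_{\Omega\setminus X}\|$, which completes the proof. ∎

**The blank.** Put $\kappa=\gamma^2/8$ and $\eta=\kappa^2/\sqrt q$. There are $J=\lceil2N/\eta\rceil$ phases, followed by payoff zero. Each phase starts from a pair $(c,u)\in\mathbb R\times U$, initially $(1,0)$. It maintains a set $X$ of *live* pairs and a penalty vector
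$$m=(u^++\eta c\mathbf 1)\,\mathbf 1_{\Omega\setminus X}.$$
A phase starts with $X=\Omega$ and proceeds as follows.

1. The agent writes $y\in\{0,1\}^E$ bit by bit. Each bit removes from $X$ the pairs whose patterns contradict it. The last bit submits $y$. At that point, $X=\{(v,y|_v):y|_v\in\Gamma_v\}$.
2. While $|X|>N/128$, the agent chooses one live pair to remove. This needs at most $N$ actions.
3. Without taking a step, the next phase begins from
$$c'=c-\langle m,o\rangle,\qquad u'=\Pi(u-m).$$

At every node, define
$$V=c+\langle u-m,\chi\rangle. \tag{4}$$
Step 3 preserves this value, since $\chi=o+\Pi\chi$ and $u\perp o$.

**Lemma B.5 (Geometric decay).** *Every phase starts with $c>0$ and $\|u\|\le\kappa c$. Within the phase, $\|u-m\|\le c/4$ and $V$ never increases. Completing the phase multiplies $V$ by at most $1-\eta/2$.*

*Proof.* The first claim holds initially. Assume it for the current phase. Since $\|\eta c\mathbf 1\|\le\kappa^2c$, both $\|m\|$ and $\|u-m\|$ are at most $(\kappa+\kappa^2)c\le c/4$.

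Subtracting $u^+\mathbf 1_{\Omega\setminus X}$ from $u$ sets some of its coordinates to zero. At the end of the phase, Lemma B.4 therefore gives
$$\|u'\|\le\sqrt{1-\gamma^2}\,\|u\|+\kappa^2c\le(1-4\kappa)\kappa c+\kappa^2c=\kappa(1-3\kappa)c.$$
Also $c'\ge c-\|m\|\ge(1-3\kappa)c>0$. This proves the first claim for the next phase.

Within a phase, $X$ shrinks, so $m$ grows coordinatewise and $V$ cannot increase. At the end, at least $127N/128$ of the pairs $(v,z|_v)$ lie outside $X$. So $V$ has fallen by at least $127\eta c/128$. It started at no more than $5c/4$, which gives the last claim. ∎

**Verifying the lock.** With $\nu=\lceil\sqrt N\rceil$, take
$$f=\tfrac12\big(c\oplus(u-m)/\nu\big),\qquad\theta=2\big(1\oplus\nu\chi/N\big).$$
Their standard inner product is (4), and $\|\theta\|_2\le5$. By Lemma B.5, $0<3c/4\le V\le1$. Hence $c\le4/3$ and $\|f\|_2\le1$, which gives (L1). The same lemma gives monotonicity. It also gives (L3), since closed leaves have value at most $(1-\eta/2)^J\le e^{-N}$.

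For (L2), an action preserves $V$ if it removes no pair $(v,z|_v)$. In step 1, writing the corresponding bit of $z$ has this property. Step 2 is reached only if $y\notin O$. By (2), at most $N/128$ live pairs then have the form $(v,z|_v)$. As $|X|>N/128$, another live pair exists, and $\pi$ removes the first one.

Formula (4) also holds at leaves. In the chain, $q^\star(s,a)$ is therefore linear, with feature $xf(\text{child})$ in a lock and $xf(\mathrm{root})$ in a corridor. These features are determined by the blank and the scale, so showing them to the learner does not affect Lemma B.2.

*Proof (of Theorem 4.2).* Partition $I$ into $N$ sets $I_v$ of size $g/4$. Allow every pattern that restricts to a word of $C_0$ on $E_v$. Draw $z$ uniformly from $C$, and take equality in (2). The bits of $z$ on $I$ are independent and uniform. So a fixed word lies in $O$ with probability at most
$$2^N2^{-(g/4)(N/128)}\le2^{-N}.$$

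The chain has dimension at most $(K+1)(1+qN)$. A phase takes $O(N)$ steps. By Lemma B.5, a lock can be opened with value above $1/4$ only in its first $1+3/\eta$ phases. So every stage of an episode except the last takes $O(N)$ steps, and the last takes $O(N^2)$. For small enough $c_0$, the chain fits within dimension $d$ and horizon $H$.

Corollary B.3 gives the lower bound. From the root of a lock, the expert writes $z$ and opens it with value $1$. So the $(K+1)$-round learner of Section B.3 applies as well. ∎

### B.5 Proof of Theorem 4.3

**A lock from a formula.** Increase $g$ so that $128\lambda^2\le\alpha$. Given a formula $\psi$, index its clauses by the vertices, and identify its at most $3N$ variables with distinct edges of $I$.

Let $I_v$ contain the variables of the clauses at the neighbours of $v$. Then $|I_v|\le3g$, and each edge lies in at most $bg+2$ windows. A pattern is allowed if it restricts to a word of $C_0$ on $E_v$ and satisfies those clauses. Set
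$$O=\{y:\ y|_v\in\Gamma_v\text{ for more than }N/128\text{ vertices }v\}.$$
If $\psi$ is satisfiable, let $z$ be a codeword extending a satisfying assignment. Then (2) holds.

Since $O$ depends only on $\psi$, we can end the blank, with payoff zero, after any word of $O$. For all other words, step 2 of the phase is empty. So two actions suffice. We pad each feature block to $1+qN$ coordinates. The dimension and horizon bounds of Section B.4 are unchanged.

Suppose $y\in O$. Let $S$ be the set of vertices where its pattern is allowed, and let $F$ be the set of clauses that it violates. No edge joins $S$ to $F$, so
$$0=\mathbf 1_S^\top P\mathbf 1_F\ge |S||F|/N-\lambda\sqrt{|S||F|}.$$
It follows that $|F|\le\lambda^2N^2/|S|<\alpha N$. Thus $O$ is empty for negative instances of Gap-3SAT.

**Choosing the formulas.** If $T\ge2^N/24$, exhaustive search already gives circuits of size $\mathrm{poly}(T)$. So assume $T<2^N/24$.

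By Lemma B.2(1), $p_k$ depends only on the first $k$ formulas and the first $k-1$ secrets. Try to choose satisfiable formulas $\psi_1,\dots,\psi_{K+1}$ in order, each with a secret, so that
$$p_k\le\frac1{8(K+1)}\quad\text{for every }k.$$
If this succeeded, Lemma B.2(2) would give a password table on which the expected return is below $1/4+1/8+1/8$. This contradicts the learner's guarantee.

Hence there are an index $k$ and choices for the first $k-1$ locks such that *every* satisfiable $\psi_k$ has $p_k>1/(8(K+1))$. We hard-wire these choices, together with the graph and the code.

**The circuit.** On input $\psi$, build its blank as lock $k$, rejecting if $\mathcal L$ is empty. Simulate the ideal run through epoch $k$, sampling passwords when they are first needed. Accept if a word of $O$ is submitted to lock $k$. This uses no satisfying assignment of $\psi$, and it never accepts a negative instance.

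The simulation takes time $\mathrm{poly}(T,d,H)$. The quantities $\Pi$ and $o$ are rational and computable by linear algebra. Each phase multiplies a common denominator of $(c,u)$ by a fixed integer of polynomial bit length, and increases their magnitude by at most a factor $2^{\mathrm{poly}(N)}$. A scale is a product of at most $K$ lock values, and $K<d$. So all numbers have polynomial bit length.

Sample each Bernoulli reward with error at most $1/(16(K+1)T)$. Then every satisfiable input is accepted with probability at least $1/(16(K+1))$. There are $2^{O(N\log N)}$ inputs. After $O((K+1)N\log N)$ independent repetitions, a union bound shows that some fixed choice of coins accepts all the satisfiable ones. Fixing these coins gives the required circuit. ∎
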